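# A linear theory for the free-energy equation in stochastic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent that pays for departing from a default policy minimizes a *free-energy*, which combines control information and value. Rubin, Shamir and Tishby proved that in a finite first-exit problem with strictly positive costs, the optimal free-energy is the unique solution of a Bellman equation. For deterministic transitions this equation takes a linear form $Z=\Phi Z$. We show that the same operator $\Phi$ governs the equation in stochastic environments, on Borel spaces and with zero costs allowed. The solutions at bounded distance from the optimum correspond one-to-one to a class of solutions of the linear equation. This gives a necessary and sufficient condition for uniqueness. We also obtain sharp growth conditions for uniqueness among unbounded solutions, and a convergence rate for value iteration with the best possible exponent. The main tool is a pointwise inequality: after taking $r$-th roots, the nonlinear Bellman mapping is dominated by $\Phi$ as long as the free-energy is at most $r-1$.

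## 1 Introduction

Planning under an information cost replaces the maximum in Bellman's equation by a soft maximum. Rubin, Shamir and Tishby [12] studied the undiscounted version of this problem for finite Markov decision processes (MDPs). Their main theorem identifies the optimal free-energy $F^*$ as the only fixed point of a mapping $\mathcal B$, and their INFO-RL algorithm computes it by iterating $\mathcal B$.

That theorem relies on a finite state space and on every improper policy having infinite cost, and it gives no rate of convergence. With deterministic transitions much more can be said, because $Z=e^{-F}$ satisfies a linear equation $Z=\Phi Z$ [12, 14]. With random transitions this substitution no longer linearizes the problem.

In this work we show that the linear equation nevertheless describes the solutions of the nonlinear one. Section 3 gives the correspondence, an exact criterion for uniqueness, and the rate
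$$0\le F^*-\mathcal B^k0\le M(1+M)\,\sigma_k^{1/(1+M)}.$$
Here $M=\sup F^*$, and $\sigma_k$ is the cost-weighted probability that the *default* policy is still running after $k$ steps. Section 4 shows that our exponents and growth conditions cannot be improved. In Section 5 we turn to approximate computation. A least-squares version of INFO-RL converges for every closed convex class of approximations when $M\le1$, and this threshold is exact.

Several uniqueness theorems are known for finite models. The classical one is due to Bertsekas and Tsitsiklis [4]. For regularized problems, Mai and Frejinger [8] give sufficient conditions in route choice, and Pitis [11] assumes that every stationary policy is transient. Yao and Zhang [18] treat general regularizers; for relative entropy their hypothesis is the strict form of our Eq. (1). On infinite spaces, Yu and Bertsekas [19] and Bertsekas [3] obtain uniqueness within classes defined through the optimal cost or the family of proper policies. Our criterion is necessary as well as sufficient, and for bounded $F^*$ it involves the default policy alone. To our knowledge, neither the correspondence nor the inequality behind it has appeared before.

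We borrow several ideas. Labeling solutions of a nonlinear equation by harmonic majorants is familiar from semilinear potential theory [6]. For quadratic backward stochastic differential equations, reverse Hölder inequalities [7] yield $L^r$ stability for sufficiently large $r$ [9, 1], and entropy duality yields uniqueness under exponential moments [5]. Ayoub et al. [2] use square roots of costs to obtain a contraction property of the unregularized Bellman operator, in an analysis that assumes the data cover all policies.

## 2 Preliminaries

Here we fix the model and the two operators to be compared. All functions are measurable, and logarithms are natural.

### *2.1 The model*

The state space $\mathcal S$ and the action space $\mathcal A$ are standard Borel. We add an absorbing, cost-free goal and write $\mathcal S^+=\mathcal S\cup\{s_{goal}\}$. The transition kernel is $P_{s,a}$, the default policy is $\rho_s$, the reward is $R(s,a)\in[-\infty,\infty)$, and the tradeoff parameter is $\beta>0$. Define
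$$w_s(da)=e^{\beta R(s,a)}\rho_s(da).$$
We assume throughout that
$$w_s(\mathcal A)\le1\qquad\text{for all } s\in\mathcal S. \tag{1}$$
This holds whenever $R\le0$. Costs may vanish or be unbounded.

Policies may be randomized and may depend on the history. The free-energy of a policy is
$$F_\pi(s)=\mathbb E\sum_{t<\tau}D(\pi_t\|w_{s_t}),\qquad D(\pi\|w)=\int\log\frac{d\pi}{dw}\,d\pi ,$$
where $s_0=s$, $\tau\le\infty$ is the time of arrival at the goal, and $D=\infty$ unless $\pi\ll w$. Each term is nonnegative by Eq. (1). For $R\le0$ this is the quantity $I_\pi-\beta V_\pi$ of [12]. We put
$$F^*=\inf_\pi F_\pi,\qquad M=\sup_sF^*(s).$$

### *2.2 The Bellman mapping and the linear operator*

For a function $F$ on $\mathcal S^+$ that is bounded below, the Gibbs variational formula gives
$$[\mathcal BF](s)=\min_{\pi}\Big[D(\pi\|w_s)+\int P_{s,a}F\;\pi(da)\Big]=-\log\int e^{-P_{s,a}F}\,w_s(da). \tag{2}$$
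When this is finite, the minimizer is the *Gibbs policy* of $F$,
$$\pi_s(da)=e^{[\mathcal BF](s)-P_{s,a}F}\,w_s(da).$$
We write $P_\pi$ for the state transition kernel of a stationary policy. The linear operator is
$$[\Phi h](s)=\int P_{s,a}h\;w_s(da).$$
Both $\mathcal B$ and $\Phi$ leave the value at the goal unchanged. The mapping $\mathcal B$ is monotone, and $\mathcal B(F+K)=\mathcal BF+K$ for constants $K$.

By a *solution* we mean a finite function $F$ that is bounded below, vanishes at the goal, and satisfies $F=\mathcal BF$. The INFO-RL iterates are $\mathcal B^k0$.

Finally, let $\sigma_k=\Phi^k\mathbf 1_{\mathcal S}$. Explicitly,
$$\sigma_k(s)=\mathbb E_\rho\Big[e^{\beta\sum_{t<k}R(s_t,a_t)};\ \tau>k\Big].$$
For $R\le0$, therefore, $\sigma_k\to0$ means that the default policy almost surely either reaches the goal or accumulates infinite cost.

## 3 Comparing the nonlinear and linear equations

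We first state the main theorem, and then prove the inequality on which it rests.

### *3.1 The solutions of Bellman's equation*

**Theorem 1.** *Bellman's equation has a solution if and only if $F^*$ is finite everywhere. In that case the following hold.*

*(a) $F^*$ is the smallest nonnegative solution, its Gibbs policy is optimal, and $\mathcal B^k0\uparrow F^*$.*

*(b) For every solution $F$, the limit $Z_F=\lim_k\Phi^ke^{-F}$ exists. The map $F\mapsto Z_F$ is a bijection from the solutions with $F-F^*$ bounded onto the positive functions $Z$ satisfying*
$$Z=\Phi Z,\qquad Z(s_{goal})=1,\qquad \log(Z/Z_{F^*})\ \text{bounded}. \tag{3}$$

*(c) $F^*$ is the only solution with $F-F^*$ bounded if and only if*
$$\Phi^k\big(e^{-F^*}\mathbf 1_{\mathcal S}\big)\to0\quad\text{pointwise}. \tag{4}$$

*(d) Assume Eq. (4). Let $F_0$ be finite, bounded below and zero at the goal. Then $[\mathcal B^kF_0](s)\to F^*(s)$ at every state $s$ where*
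$$\sup_k\big[\Phi^ke^{\lambda(F_0-F^*)}\big](s)<\infty\quad\text{for some }\lambda>0. \tag{5}$$
*If $M<\infty$, it is enough that*
$$\sup_k\big[\Phi^k|F_0|^r\big](s)<\infty\quad\text{for some }r>1+M. \tag{6}$$
*In particular, a solution satisfying either condition at every state equals $F^*$.*

*(e) If $M<\infty$, then at every state and for every $k$,*
$$0\le F^*-\mathcal B^k0\le M(1+M)\,\sigma_k^{1/(1+M)}.$$

The appendix contains the proof. Part (a) follows the usual argument for nonnegative costs [13]; our contribution is (b)–(e).

For $M<\infty$ the statements simplify, since $e^{-M}\le Z_{F^*}\le1$. Part (b) then matches *all* bounded solutions of Bellman's equation with the normalized solutions of $Z=\Phi Z$ that have a bounded logarithm. Condition (4) becomes $\sigma_k\to0$.

In the setting of [12], every solution is bounded and $\sigma_k$ decays geometrically, so their theorem follows. For deterministic transitions $\Phi e^{-F}=e^{-\mathcal BF}$, and the bijection reduces to the substitution $Z=e^{-F}$.

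The information cost is essential. Take one state, where the agent can wait for free or exit at cost 1. A uniform default policy terminates, yet the unregularized equation $J=\min(J,1)$ has a continuum of solutions.

### *3.2 The domination inequality*

**Theorem 2.** *Let $r>1$ and write $\mathcal B_rF=\min(\mathcal BF,\,r-1)$. For all bounded $F,G\ge0$ on $\mathcal S^+$, at every state,*
$$\Big|(\mathcal B_rF)^{1/r}-(\mathcal B_rG)^{1/r}\Big|^r\le\Phi\,\Big|F^{1/r}-G^{1/r}\Big|^r. \tag{7}$$

The constant on the right is exactly one, so the inequality can be iterated for any number of steps without loss. We begin with its infinitesimal form.

**Lemma.** *Let $H$ be bounded with $\inf H>0$. Suppose $f=[\mathcal BH](s)\le r-1$, and let $\pi$ be the Gibbs policy of $H$ at $s$. Then for every $g\ge0$,*
$$\big([P_\pi g](s)\big)^r\le f^{\,r-1}\,\big[\Phi(g^rH^{1-r})\big](s). \tag{8}$$

*Proof.* At the goal there is equality. For $s\in\mathcal S$, put $m(a)=P_{s,a}H$ and note that $f\ge\inf H>0$. Consider the convex function
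$$\chi(q)=\int m\,e^{q(f-m)}\,d\pi_s .$$
We have $\int e^{m-f}d\pi_s=w_s(\mathcal A)\le1$, so Jensen's inequality gives $\chi(0)\le f$. The inequality $xe^{1-x}\le1$, with $x=m/f$, gives $\chi(1/f)\le f$. Hence $\chi\le f$ on $[0,1/f]$.

Let $p=r/(r-1)$. Then $p-1=1/(r-1)\le1/f$, and so
$$\int m\,e^{p(f-m)}\,dw_s=\chi(p-1)\le f .$$
Hölder's inequality for the measure $w_s(da)P_{s,a}(ds')$ now gives
$$[P_\pi g](s)=\iint \big(e^{f-m}H^{1/p}\big)\big(gH^{-1/p}\big)\,dP_{s,a}\,dw_s\le f^{1/p}\Big(\big[\Phi(g^rH^{-r/p})\big](s)\Big)^{1/r}.$$
Since $r/p=r-1$, this is Eq. (8). ∎

*Proof of Theorem 2.* The claim is immediate at the goal and at states with $w_s=0$. Fix any other state $s$. By adding $\varepsilon$ to both functions and letting $\varepsilon\downarrow0$, we may assume that $F$ and $G$ are bounded away from zero. For $t\in[0,1]$ set
$$\delta=F^{1/r}-G^{1/r},\qquad H_t=(G^{1/r}+t\delta)^r,\qquad f(t)=[\mathcal BH_t](s).$$
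Differentiating Eq. (2) shows that $f$ is continuously differentiable, with $f'(t)=[P_{\pi}(\partial_tH_t)](s)$, where $\pi$ is the Gibbs policy of $H_t$. Also,
$$|\partial_tH_t|^rH_t^{1-r}=r^r|\delta|^r.$$
Wherever $f(t)\le r-1$, the Lemma therefore gives
$$\Big|\frac{d}{dt}f^{1/r}\Big|^r=\frac{|f'|^r}{r^rf^{\,r-1}}\le\big[\Phi|\delta|^r\big](s).$$
The function $\min(f,r-1)^{1/r}$ is Lipschitz in $t$ and is locally constant where $f>r-1$. Its derivative thus obeys the same bound almost everywhere. Integrating over $[0,1]$ proves Eq. (7). ∎

## 4 Examples

We illustrate Theorem 1 on a grid, and then show that its conditions are sharp.

### *4.1 An infinite grid world*

Let the agent move on $\mathbb Z^d$, with the goal at the origin and a uniform default policy over the $2d$ directions. With some fixed probability, the chosen direction is replaced by a uniformly random one. Moves are free, except at finitely many cells that carry finite penalties.

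The default policy produces a simple random walk. Its expected total penalty is bounded uniformly in the starting point, so $M<\infty$. For $d\le2$ the walk is recurrent, and Bellman's equation has exactly one bounded solution.

For $d\ge3$, a bounded solution of $Z=\Phi Z$ is harmonic outside a finite set, so it has a limit $z$ at infinity. If $Z(s_{goal})=1$, then
$$Z=\lim_k\Phi^k\mathbf 1_{\{s_{goal}\}}+z\lim_k\sigma_k ,$$
and the last limit is not identically zero. The bounded solutions of Bellman's equation therefore form a one-parameter family, indexed by $z\in(0,\infty)$.

### *4.2 Sharpness*

We describe each example as a chain with a single action, a kernel $P$ and a cost $c=-\beta R\ge0$. Thus $\mathcal BF=c+PF$ and $\Phi=e^{-c}P$.

The same operators arise from a two-action model. There the default policy makes the move for free with probability $e^{-c}$, and otherwise ends the episode with reward $-\infty$. In that model $\Phi$ agrees on $\mathcal S$ with the transition kernel of the default policy. So the examples also rule out improvements that use this kernel in place of $\Phi$.

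**Proposition 3.** *Fix $M>0$.*

*(a) For each $\theta>1/(1+M)$ there is a one-state MDP with $F^*=M$ and $(F^*-\mathcal B^k0)/\sigma_k^\theta\to\infty$.*

*(b) If $1\le r<1+M$, no strictly monotone $\varphi:[0,M]\to\mathbb R$ satisfies*
$$|\varphi(\mathcal BF)-\varphi(\mathcal BG)|^r\le\Phi|\varphi(F)-\varphi(G)|^r$$
*for all one-state MDPs and all $F,G$ such that $F,G,\mathcal BF,\mathcal BG$ take values in $[0,M]$.*

*(c) There is a countable MDP with $\sigma_k\to0$ and $F^*=M$ on $\mathcal S$ that has a second nonnegative solution $F$, with $\sup_k\Phi^kF^{1+M}<\infty$ at every state.*

*(d) Let $\psi:[0,\infty)\to[1,\infty)$ satisfy $\liminf_{x\to\infty}x^{-1}\log\psi(x)=0$. There is a countable MDP with $\sigma_k\to0$ and $F^*$ finite that has a second nonnegative solution $F$, with $\sup_k\Phi^k\psi(F-F^*)<\infty$ at every state.*

*Proof.* Let a single state return to itself with probability $\nu<1$, exit otherwise, and cost $x(1-\nu)$ per step. Then
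$$F^*=x,\qquad \mathcal B^k0=x(1-\nu^k),\qquad \sigma_k=\ell^k,\qquad \ell=\nu e^{-x(1-\nu)}, \tag{9}$$
and $\log\ell/\log\nu\to1+x$ as $\nu\uparrow1$. Taking $x=M$ proves (a).

For (b), assume that $\varphi$ is increasing and satisfies the inequality. Choose $x_0\in(r-1,M)$, and then $\nu$ such that $\ell_0=\nu e^{-x_0(1-\nu)}<\nu^r$. For each $x\in[x_0,M]$, iterate the inequality in the model (9), starting from $F^*$ and $0$. This gives
$$\varphi(x)-\varphi\big(x(1-\nu^k)\big)\le\ell_0^{k/r}\big(\varphi(M)-\varphi(0)\big).$$
We can cover $[x_0,M]$ by $O(\nu^{-k})$ such intervals $[x(1-\nu^k),x]$. Summing and letting $k\to\infty$ yields $\varphi(M)=\varphi(x_0)$, a contradiction.

For (c), take states $j=0,1,\dots$. State $j$ costs $M/(j+2)$, exits with probability $1/(j+2)$, and otherwise moves to $j+1$. The chain terminates almost surely, and $F^*=M$. The function $\Delta(j)=j+1$, set to zero at the goal, satisfies $P\Delta=\Delta$. Hence $F=F^*+\Delta$ is a solution. Moreover $F\le(1+M)\Delta$, and
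$$\big[\Phi^k\Delta^{1+M}\big](j)=(j+1)(j+k+1)^M\exp\Big(-\sum_{i=j}^{j+k-1}\frac M{i+2}\Big)\le(j+1)(j+2)^M .$$

For (d), choose positive $x_i\uparrow\infty$ with $\log\psi(x_i)\le2^{-i}x_i$, and put $\varepsilon_i=1/\psi(x_{i+1})$. Each level $i\ge1$ has two states. State $u_i$ costs $2^{-i}x_i$ and moves to $v_i$. State $v_i$ is free. It stays put with probability $1-\varepsilon_i$, moves to $u_{i+1}$ with probability $\varepsilon_ix_i/x_{i+1}$, and exits otherwise.

Level $j>i$ is reached from level $i$ with probability $x_i/x_j$. So the chain terminates, and $F^*\le x_i$ on level $i$. The function $\Delta$ equal to $x_i$ on level $i$ satisfies $P\Delta=\Delta$, and we take $F=F^*+\Delta$.

Start on level $i$ and consider the contributions to $\Phi^k\psi(\Delta)$ from a level $j>i$. State $v_j$ contributes at most $\Pr(s_k=v_j)$, because the cost at $u_j$ has been paid. State $u_j$ contributes at most $\Pr(s_{k-1}=v_{j-1})$, by the choice of $\varepsilon_{j-1}$. The total, including level $i$ and the goal, is at most $2+\psi(x_i)+\psi(0)$. ∎

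## 5 Robustness

In a large state space each Bellman update has to be approximated. Standard error bounds involve concentrability coefficients, which compare the states visited by other policies with the sampling distribution [10]. Theorem 2 removes the need for them.

Let $\mu$ be a finite measure on $\mathcal S$ with $\mu\Phi\le\gamma\mu$ on $\mathcal S$, for some $\gamma<1$. Such weights can be obtained from the default policy alone. If $R\le0$ and discounting is modeled by an exit probability $1-\gamma$, a stationary distribution of the undiscounted default chain qualifies. In general, $\sum_k\gamma^{-k}\mu_0\Phi^k$ restricted to $\mathcal S$ qualifies for any initial law $\mu_0$ that makes it finite.

Assume $M<\infty$, and fix $r>1$ with $r\ge1+M$. For $y:\mathcal S\to\mathbb R$, let $\bar y$ be $y$ clipped to $[0,(r-1)^{1/r}]$ and set to zero at the goal. Define
$$Ty=\big(\mathcal B_r(\bar y^{\,r})\big)^{1/r},\qquad y^*=(F^*)^{1/r},$$
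and let $\|\cdot\|_r$ be the norm of $L^r(\mu)$.

**Theorem 4.** *(a) If $\|y_{k+1}-Ty_k\|_r\le\varepsilon$ for all $k$, then*
$$\|y_k-y^*\|_r\le\gamma^{k/r}\|y_0-y^*\|_r+\frac{\varepsilon}{1-\gamma^{1/r}} .$$

*(b) Suppose $M\le1$ and take $r=2$. Let $\Pi$ be the least-squares projection onto any nonempty closed convex set $\mathcal Y\subset L^2(\mu)$. From every starting point, the iteration $y_{k+1}=\Pi Ty_k$ converges at rate $\gamma^{k/2}$ to a unique fixed point $\hat y$, and*
$$\|\hat y-y^*\|_2\le\frac{\min_{y\in\mathcal Y}\|y-y^*\|_2}{1-\sqrt\gamma}.$$

*Proof.* Integrating Eq. (7) against $\mu$ gives $\|Ty-Ty'\|_r\le\gamma^{1/r}\|y-y'\|_r$. Since $Ty^*=y^*$, part (a) follows by induction. In (b) the projection is nonexpansive, so $\Pi T$ is a $\sqrt\gamma$-contraction. Its fixed point satisfies
$$\|\hat y-y^*\|_2\le\|\Pi T\hat y-\Pi Ty^*\|_2+\|\Pi y^*-y^*\|_2\le\sqrt\gamma\,\|\hat y-y^*\|_2+\|\Pi y^*-y^*\|_2 .$$
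Rearranging proves the bound. ∎

The projection argument is that of Tsitsiklis and Van Roy, who used it for policy evaluation [15] and optimal stopping [16]. Theorem 2 supplies the contraction needed for control. The closest result we know is by van der Laan and Kallus [17]. They prove convergence of soft fitted iteration using the occupancy of the current policy, a sup-norm interpolation condition on the class, and temperature annealing. Part (b) needs none of these, but it requires $M\le1$.

The next proposition shows that no other change of scale removes this requirement, and that fitting $F$ itself can fail for arbitrarily small $M$.

**Proposition 5.** *Suppose either that $M>1$ and $\varphi$ is continuously differentiable near $M$ with $\varphi'(M)\ne0$, or that $M>0$ and $\varphi$ is the identity. Then there are a finite MDP with $\sup F^*=M$, a measure $\mu$ as above, and a line $\mathcal Y$ through $\varphi(F^*)$, such that $\varphi(F^*)$ is a repelling fixed point of $y\mapsto\Pi\varphi(\mathcal B\varphi^{-1}(y))$ on $\mathcal Y$.*

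*Proof.* Take states $1,\dots,n$. Each state $j<n$ costs $c$, moves to $j+1$ with probability $\nu$, and exits otherwise. State $n$ always exits. Put $\ell=\nu e^{-c}$.

In the first case let $c=M(1-\nu)$ and let state $n$ cost $M$, so that $F^*=M$ on $\mathcal S$. By Eq. (9) we can choose $\nu$ with $\ell<\nu^2$. In the second case let $\nu=1$ and let every state cost $c=M/n$. In both cases the Jacobian $J$ of $\varphi\circ\mathcal B\circ\varphi^{-1}$ at $\varphi(F^*)$ is given by $(Jv)_j=\nu v_{j+1}$, with $v_{n+1}=0$.

The weights $\mu_j=(\ell/\gamma)^j$ satisfy $\mu\Phi\le\gamma\mu$ on $\mathcal S$. Let $\alpha$ be the angle $\pi/(n+1)$, and take
$$v_j=\mu_j^{-1/2}\sin(j\alpha),\qquad\mathcal Y=\varphi(F^*)+\mathbb Rv .$$
The derivative of the projected iteration along this line is
$$\frac{\langle v,Jv\rangle_\mu}{\langle v,v\rangle_\mu}=\sqrt\gamma\,\frac{\nu}{\sqrt\ell}\,\cos\alpha .$$
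The factor $\nu/\sqrt\ell$ is a constant greater than one in the first case, and equals $e^{M/(2n)}$ in the second. Since $\cos\alpha=1-O(n^{-2})$, the derivative exceeds one if we take $n$ large and then $\gamma$ close to one. ∎

## 6 Discussion

Random transitions destroy the exact linear form of the free-energy equation, but much of its structure survives. The operator $\Phi$ still parametrizes the solutions near the optimum, decides uniqueness and bounds the propagation of errors. What changes is the exponent. In a deterministic environment, $\Phi$ dominates the Bellman mapping with $r=1$ in the scale $e^{-F}$. Over all stochastic environments, the smallest exponent in any scale is $1+M$.

Two questions remain. We have not classified the solutions at unbounded distance from $F^*$ when the hypotheses of Theorem 1(d) fail. Also, Theorem 4(b) concerns exact updates and projections, so it gives no algorithm that works from single sampled transitions.

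# Appendix

## *Proof of Theorem 1*

We first establish optimality, then compare the optimal chain with the chain generated by $\Phi$, and finally describe solutions by their limits along trajectories.

**Proposition 6.** *A solution exists if and only if $F^*$ is finite, and then part (a) holds. Moreover, if $Q$ is the state kernel of the Gibbs policy $\pi^*$ of $F^*$, then $Q^kF^*\to0$.*

*Proof.* By Eq. (1), $\mathcal B0\ge0$, so $\mathcal B^k0$ increases to a limit $F_\infty$. Monotone and dominated convergence in Eq. (2) give $\mathcal BF_\infty=F_\infty$. By Eq. (2) and induction, the first $k$ steps of any policy have expected free-energy at least $\mathcal B^k0$. Hence $F_\infty\le F^*$.

Conversely, let $F\ge0$ be a finite fixed point of $\mathcal B$, with Gibbs policy $\pi$. Iterating Eq. (2) gives
$$F(s)=\mathbb E_\pi\sum_{t<\min(k,\tau)}D(\pi_{s_t}\|w_{s_t})+[P_\pi^kF](s), \tag{10}$$
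so $F\ge F_\pi\ge F^*$. Any solution becomes nonnegative after adding a constant, so its existence forces $F^*$ to be finite. If $F^*$ is finite, take $F=F_\infty$. Then $F_\infty=F_\pi=F^*$, and the last term of Eq. (10) tends to zero. ∎

From now on $F^*$ is finite. Let $\mathbf Q_s$ be the law of the Markov chain with kernel $Q$ started at $s$. Let $\mathbf P_s$ be the law of the chain with kernel $\Phi$, whose missing mass goes to an absorbing cemetery state. Functions to which $\Phi$ is applied, such as $e^{-F}$, are set to zero there. We write $X_k$ for the state at time $k$ under either law.

The chain rule and the data-processing inequality for relative entropy give
$$D(\mathbf Q_s\|\mathbf P_s)\le F_{\pi^*}(s)=F^*(s). \tag{11}$$

For any solution $F$, Jensen's inequality gives $e^{-F}\le\Phi e^{-F}$. Thus $\Phi^ke^{-F}$ increases to a bounded positive function $Z_F=\Phi Z_F$. Under $\mathbf P_s$, the bounded submartingale $e^{-F(X_k)}$ and the bounded martingale $Z_F(X_k)$ converge almost surely. Their limits agree, because $Z_F\ge e^{-F}$ and $\Phi^k(Z_F-e^{-F})\to0$. Define
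$$\Omega^*=\big\{\lim_ke^{-F^*(X_k)}>0\big\}.$$

**Proposition 7.** *An event that holds $\mathbf P_s$-almost surely on $\Omega^*$ holds $\mathbf Q_s$-almost surely. Conversely, a shift-invariant event $E$ with $\mathbf Q_s(E)=1$ for all $s\in\mathcal S^+$ holds $\mathbf P_s$-almost surely on $\Omega^*$, for all $s$.*

*Proof.* Under $\mathbf Q_s$, the process $F^*(X_k)$ is a nonnegative supermartingale whose mean tends to zero. It therefore tends to zero almost surely, and $\mathbf Q_s(\Omega^*)=1$. Eq. (11) implies $\mathbf Q_s\ll\mathbf P_s$, which proves the first claim.

For the second, apply data processing to $\mathbf 1_E$ in Eq. (11). This gives $\mathbf P_s(E)\ge e^{-F^*(s)}$ for all $s$. By the Markov property and Lévy's zero-one law, $\mathbf P_s$-almost surely,
$$\mathbf 1_E=\lim_k\mathbf P_{X_k}(E)\ge\lim_ke^{-F^*(X_k)}.$$
The right side is positive on $\Omega^*$. ∎

For bounded $U$ on $\mathcal S^+$, define
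$$\mathcal CU=\mathcal B(F^*+U)-F^*,\qquad\text{so that}\qquad[\mathcal CU](s)=-\log\int e^{-P_{s,a}U}\,\pi^*_s(da).$$
This is the Bellman mapping of the model with weights $\pi^*_s$ in place of $w_s$. The linear operator of that model is $Q$, and every constant is a fixed point of $\mathcal C$.

**Proposition 8.** *Let $U,U'$ be bounded, and let "almost surely" refer to $\mathbf Q_s$ for every $s$.*

*(i) If $U$ and $U'$ are fixed points of $\mathcal C$ and $(U-U')(X_k)\to0$ almost surely, then $U=U'$.*

*(ii) If $U(X_k)$ converges almost surely, then $\mathcal C^nU$ converges pointwise to a bounded fixed point $U_\infty$, and $(U_\infty-U)(X_k)\to0$ almost surely.*

*Proof.* Let $K$ bound $|U|$ and $|U'|$, and set $r=2K+2$. The mapping $\mathcal C$ preserves the set of functions bounded by $K$. After adding $K+1$, these functions take values in $[1,r-1]$. On that interval the truncation in Theorem 2 is inactive, and $x\mapsto x^{1/r}$ is bi-Lipschitz. We iterate Eq. (7) $k$ times and only then undo the change of variable. This gives
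$$|\mathcal C^kV-\mathcal C^kV'|^r\le C\,Q^k|V-V'|^r\qquad\text{whenever }|V|,|V'|\le K, \tag{12}$$
where $C$ depends only on $K$. Part (i) follows by bounded convergence.

For (ii), write $U_n=\mathcal C^nU$. Apply Eq. (12) at the state $s$, with $V=U$ and $V'$ the constant $U(s)$:
$$|U_n(s)-U(s)|^r\le C\,\mathbb E_{\mathbf Q_s}|U(X_n)-U(X_0)|^r .$$
By the Markov property, for all $n$,
$$\big[Q^k|U_n-U|^r\big](s)\le C\eta_k(s),\qquad \eta_k(s)=\mathbb E_{\mathbf Q_s}\sup_{j\ge k}|U(X_j)-U(X_k)|^r. \tag{13}$$
Here $\eta_k(s)\to0$ by bounded convergence. A second use of Eq. (12) gives $|U_{k+n}-U_k|^r\le C^2\eta_k$. Hence $U_n$ converges pointwise, and its limit $U_\infty$ is a fixed point by bounded convergence.

Letting $n\to\infty$ in Eq. (13) shows that $(U_\infty-U)(X_k)\to0$ in $L^r$. By Jensen's inequality $U_\infty=\mathcal CU_\infty\le QU_\infty$, so $U_\infty(X_k)$ is a bounded submartingale. The difference therefore converges almost surely, and its limit is zero. ∎

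*Proof of part (b).* Let $F=F^*+U$ be a solution with $U$ bounded. Then $|\log(Z_F/Z_{F^*})|\le\sup|U|$, so $Z_F$ satisfies Eq. (3). On $\Omega^*$, the processes $e^{-F(X_k)}$ and $Z_F(X_k)$ have the same positive limit $\mathbf P_s$-almost surely, and likewise for $F^*$. Proposition 7 gives
$$\big(U+\log(Z_F/Z_{F^*})\big)(X_k)\to0\qquad\mathbf Q_s\text{-almost surely}. \tag{14}$$
Two solutions with the same $Z_F$ are therefore equal, by Proposition 8(i).

Conversely, let $Z$ satisfy Eq. (3), and put $U=-\log(Z/Z_{F^*})$. Under $\mathbf P_s$, both $Z(X_k)$ and $Z_{F^*}(X_k)$ are bounded martingales, with positive limits on $\Omega^*$. So $U(X_k)$ converges $\mathbf Q_s$-almost surely. Proposition 8(ii) provides $U_\infty$, which vanishes at the goal because $U$ does. Thus $F=F^*+U_\infty$ is a solution.

Combine Eq. (14) for this solution with $(U_\infty-U)(X_k)\to0$. We find that $\log(Z_F/Z)(X_k)\to0$ holds $\mathbf Q_s$-almost surely for all $s$. By Proposition 7 it also holds $\mathbf P_s$-almost surely on $\Omega^*$. Outside $\Omega^*$, both $Z(X_k)$ and $Z_F(X_k)$ tend to zero almost surely, being bounded by multiples of $Z_{F^*}(X_k)$. The bounded martingale $(Z-Z_F)(X_k)$ thus has limit zero, and $Z=Z_F$. ∎

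*Proof of part (c).* By bounded convergence, $\Phi^k(e^{-F^*}\mathbf 1_{\mathcal S})$ tends to
$$h(s)=\mathbb E_{\mathbf P_s}\Big[\lim_ke^{-F^*(X_k)};\ X_k\in\mathcal S\text{ for all }k\Big].$$
We have $h=\Phi h$, $0\le h\le Z_{F^*}$ and $h(s_{goal})=0$. If $h\not\equiv0$, then $Z_{F^*}+h$ is a second function satisfying Eq. (3), and part (b) yields a second solution.

If $h\equiv0$, the goal is reached $\mathbf P_s$-almost surely on $\Omega^*$, and hence $\mathbf Q_s$-almost surely. All solutions vanish at the goal, so Proposition 8(i) gives uniqueness. ∎

*Proof of part (d).* For the lower bound, choose $K\ge0$ with $F_0\ge-K\mathbf 1_{\mathcal S}$. By Eq. (1), the sequence $\mathcal B^k(-K\mathbf 1_{\mathcal S})$ increases. It lies between $\mathcal B^k0-K$ and $F^*$, so its limit is a solution at bounded distance from $F^*$. By part (c) this limit is $F^*$. Hence $\liminf_k\mathcal B^kF_0\ge F^*$.

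For the upper bound, let $\Delta=\max(F_0-F^*,0)$. Using the policy $\pi^*$ in Eq. (2) gives
$$\mathcal B^kF_0\le F^*+Q^k\Delta .$$
It remains to show that $[Q^k\Delta](s)\to0$.

Assume Eq. (5), and let $L=d\mathbf Q_s/d\mathbf P_s$. For $\varepsilon>0$ and $x\ge0$ we have $xy\le x\log(x/\varepsilon)+\varepsilon e^y$. Take $x=L$ and $y=\lambda\Delta(X_k)$, and integrate over $\{X_k\in\mathcal S\}$ with respect to $\mathbf P_s$:
$$\lambda[Q^k\Delta](s)\le\mathbb E_{\mathbf Q_s}\big[\log(L/\varepsilon);\ X_k\in\mathcal S\big]+\varepsilon\big[\Phi^ke^{\lambda\Delta}\big](s).$$
By Eq. (11), $\log L$ is $\mathbf Q_s$-integrable. The goal is reached $\mathbf Q_s$-almost surely, as shown in part (c), so the first term tends to zero. By Eq. (5), the second is at most $\varepsilon$ times a constant independent of $k$ and $\varepsilon$. Now let $\varepsilon\downarrow0$.

Assume instead that $M<\infty$ and Eq. (6) holds. Choose $r'\in(1+M,r)$, and put $H=F^*+r'-1-M$. This is a fixed point of $\mathcal B$ with Gibbs policy $\pi^*$, and $0<\inf H\le H\le r'-1$. Iterating Eq. (8) with exponent $r'$ gives
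$$(Q^k\Delta)^{r'}H^{1-r'}\le\Phi^k\big(\Delta^{r'}H^{1-r'}\big).$$
Since $\Delta\le|F_0|\mathbf 1_{\mathcal S}$, Hölder's inequality yields
$$(Q^k\Delta)^{r'}\le C'\big(\Phi^k|F_0|^r\big)^{r'/r}\,\sigma_k^{1-r'/r},$$
with $C'$ independent of $k$. Eq. (4) and $M<\infty$ imply $\sigma_k\to0$, so the right side tends to zero at $s$. ∎

*Proof of part (e).* The case $M=0$ is trivial. Otherwise let $r=1+M$. Since $0\le\mathcal B^k0\le F^*\le r-1$, the truncation is inactive, and iterating Eq. (7) gives
$$\Big((F^*)^{1/r}-(\mathcal B^k0)^{1/r}\Big)^r\le\Phi^kF^*\le M\sigma_k .$$
For $a\ge b\ge0$ we have $a^r-b^r\le ra^{r-1}(a-b)$. Therefore
$$F^*-\mathcal B^k0\le rM^{1-1/r}(M\sigma_k)^{1/r}=M(1+M)\,\sigma_k^{1/(1+M)}.$$
This completes the proof of Theorem 1. ∎
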